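# Optimal Dimension-Free Privacy Rates of Gaussian Smoothed Sliced Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein distances, with or without Gaussian smoothing, are used to compare distributions under differential privacy because their convergence rates do not deteriorate with the dimension. For orders $p>1$, the accuracy that privacy allows has remained unknown. We find, for every $p$, the best polynomial rate that holds in all dimensions. For $n$ points in a Euclidean ball and privacy level $\varepsilon$, it is $(\varepsilon n)^{-\min\{1/2,\,3/(4p)\}}$. For the quadratic distance the exponent is thus $3/8$. It lies strictly between the Monte Carlo exponent $1/4$ and the exponent $1/2$, which we show to be correct in dimensions two to five. The same exponent governs approximation by point clouds and metric entropy. For $p\ge3/2$, estimation with $\varepsilon=n^{-b}$ retains the non-private rate in every dimension exactly when $b\le1/3$. The upper bounds rest on a Harnack inequality for the Radon transform. The lower bounds come from a recursive construction of curved lattices, and they persist under approximate privacy and polynomially small smoothing.

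## 1 Introduction

The sliced Wasserstein distance $\mathrm{SW}_p$ averages one-dimensional transport costs over all directions [18]. It is cheap to evaluate and serves as a loss in generative modeling and domain adaptation, most often with $p=2$. Its main statistical advantage is that the empirical measure of $n$ bounded observations converges at the rate $n^{-1/(2p)}$ in every dimension [15].

To use this loss on sensitive data, Rakotomamonjy and Ralaivola [20] added Gaussian noise to the projections, which gives the Gaussian smoothed sliced distance. See [16] for smoothing without slicing and [21] for private gradients. Rakotomamonjy, Alaya, Berar and Gasso [19] then studied the topology and sample complexity of this distance, and observed in experiments that privacy costs little accuracy. This raises the question of what privacy must cost, whatever mechanism is used.

For the unsliced distance $W_1$ in dimension $d\ge2$, the optimal private error has order $(\varepsilon n)^{-1/d}$ [5, 12]. Ding, He and Zhu [7, Theorem 6] recently treated $\mathrm{SW}_1$. Both distances are suprema of linear statistics, as are the errors in recent work on private query release [10, 22]. For $p>1$ the sliced distance is nonlinear. The inequalities $\mathrm{SW}_1^p\le \mathrm{SW}_p^p\le2^{p-1}\mathrm{SW}_1$ on the unit ball only place the dimension-free exponent of $\mathrm{SW}_2$ between $1/4$ and $1/2$. We know of no earlier improvement of either end.

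We show that this exponent is $3/8$, and that it is $\min\{1/2,3/(4p)\}$ for general $p$. In a fixed dimension we determine the exponent exactly when $p\le3/2$ or $d\le4p-3$, and within $O(\log d/d)$ otherwise. We claim no novelty for the unsmoothed case $p=1$. One consequence does not involve privacy at all: every distribution on the ball is within $O(m^{-3/8})$ in $\mathrm{SW}_2$ of $m$ equally weighted points, and no larger exponent works in all dimensions. Throughout, "dimension-free" refers to exponents, and constants may depend on $d$.

Section 2 fixes the setting. Section 3 states the results, gives the short proofs and credits the methods we borrow. Section 4 discusses limitations. The longer proofs are in the appendix.

## 2 Preliminaries

**Notations.** Let $d\ge2$, $q=d-1$ and $p\in[1,\infty)$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathcal P$ for its Borel probability measures, and $\hat\mu_X$ for the empirical measure of a tuple $X$. The centered Gaussian law on $\mathbb R$ with variance $\sigma^2$ is $\mathcal N_\sigma$. Total variation distance is $\mathrm{TV}\in[0,1]$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and, where it appears, a small parameter $\eta>0$.

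**Gaussian Smoothed Sliced Wasserstein Distance.** Let $\mathcal R_{\mathbf u}\mu$ be the image of $\mu$ under $x\mapsto\mathbf u\cdot x$, and let $d\mathbf u$ be the uniform probability on $\mathbb S^{d-1}$.

**Definition 1.** For $\sigma\ge0$,
$$G_\sigma \mathrm{SW}_p^p(\mu,\nu)=\int_{\mathbb S^{d-1}}W_p^p(\mathcal R_{\mathbf u}\mu*\mathcal N_\sigma,\mathcal R_{\mathbf u}\nu*\mathcal N_\sigma)\,d\mathbf u,\qquad \mathrm{SW}_p=G_0\mathrm{SW}_p.$$

The metric $G_\sigma \mathrm{SW}_p$ is nondecreasing in $p$ and nonincreasing in $\sigma$. We use the same definition for nonnegative measures of any equal mass. Scaling and adding couplings gives
$$\mathrm{SW}_p^p(t\mu,t\nu)=t\,\mathrm{SW}_p^p(\mu,\nu),\qquad \mathrm{SW}_p^p(\mu+\mu',\nu+\nu')\le \mathrm{SW}_p^p(\mu,\nu)+\mathrm{SW}_p^p(\mu',\nu').\tag{1}$$
In particular, balls are convex and $\mathrm{SW}_p\le2\,\mathrm{TV}^{1/p}$ on $\mathcal P$.

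**Slope Coordinates.** For $x=(x',x_d)$ and $\theta\in[-1,1]^q$, put $\pi_\theta(x)=x_d+\theta\cdot x'$. This is the projection on a unit vector, multiplied by a factor in $[1,\sqrt d]$. The map from $\theta$ to that vector has Jacobian bounded above and below. Its image covers the sphere up to a sign and the choice of the distinguished coordinate. For upper bounds on $\mathrm{SW}_p^p$ it therefore suffices to bound $\int W_p^p(\pi_\theta\mu,\pi_\theta\nu)\,d\theta$ for each such choice. For lower bounds one choice suffices.

**Private Release and Private Estimation.** Differential privacy is recalled in Appendix A. We always assume $0<\varepsilon\le1$ and write $N=\varepsilon n$.

**Definition 2.** With infima over $\varepsilon$-differentially private mechanisms $\mathcal A:\mathbb B^n\to\mathcal P$, the release error and the estimation risk are
$$\mathsf R_\sigma(n,\varepsilon)=\inf_{\mathcal A}\sup_{X\in\mathbb B^n}\mathbf E\,G_\sigma \mathrm{SW}_p(\mathcal A(X),\hat\mu_X),$$
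$$\mathsf M_\sigma(n,\varepsilon)=\inf_{\mathcal A}\sup_{\mu\in\mathcal P}\mathbf E_{X\sim\mu^{\otimes n}}\,G_\sigma \mathrm{SW}_p(\mathcal A(X),\mu).$$
The quantization error is $\mathsf Q(m)=\sup_{\mu\in\mathcal P}\inf_{Y\in\mathbb B^m}\mathrm{SW}_p(\mu,\hat\mu_Y)$.

Up to a factor of two, $\mathsf R_\sigma$ is also the best uniform accuracy of a private surrogate for the loss $\nu\mapsto G_\sigma \mathrm{SW}_p(\nu,\hat\mu_X)$. A private measure gives a surrogate by the triangle inequality, and approximately minimizing a surrogate gives a private measure.

## 3 Theoretical Properties

### 3.1 Privacy rates

Put $\gamma_d=(\log_2d+7)/(2d-3)$ and
$$\alpha_-=\min\Big\{\frac1p,\ \frac{d+1}{2d},\ \frac3{4p}+\frac{4p-3}{4pd}\Big\},\qquad \alpha_+=\min\Big\{\frac1p,\ \frac{d+1}{2d},\ \frac3{4p}+\gamma_d\Big\}.$$
Both numbers are strictly larger than
$$\alpha_*=\min\Big\{\frac12,\frac3{4p}\Big\},$$
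and both tend to $\alpha_*$ as $d\to\infty$.

**Theorem 1.** *Let $\eta>0$, and let $N=\varepsilon n$ be sufficiently large in terms of $d,p,\eta$.*

1. *For every $\sigma\ge0$, we have $\mathsf R_\sigma(n,\varepsilon)\le CN^{-\alpha_-+\eta}$.*
2. *For $0\le\sigma\le N^{-\gamma_d}$, both $\mathsf R_\sigma(n,\varepsilon)$ and $\mathsf M_\sigma(n,\varepsilon)$ are at least $cN^{-\alpha_+}$. This remains true for $(\varepsilon,\delta)$-private mechanisms with $\delta\le\varepsilon/30$.*

Part 1 is proved in Section 3.3.2 and part 2 in Appendix B.3.

**Remark 1.** If $p\le3/2$ or $d\le4p-3$, then $\alpha_-=\alpha_+=\min\{1/p,(d+1)/(2d)\}$. This covers every $p$ when $d\le3$. For $p=2$, the exponent equals $1/2$ when $d\le5$, is strictly smaller when $d\ge53$, and tends to $3/8$.

### 3.2 Regularity of projections

When $p>1$, an error in a distribution function is most expensive where the density is small. We therefore need to control how often a projected density is much smaller than its nearby values. Let
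$$\mathcal Rg(\theta,t)=\int_{\mathbb R^q}g(a,t-\theta\cdot a)\,da$$
be the density of the image of $g(x)\,dx$ under $\pi_\theta$. Let $\tau_z$ denote translation by $z$ in the last variable.

**Theorem 2 (Harnack inequality).** *For every bounded, compactly supported $g\ge0$ on $\mathbb R^d$ and every $z\in\mathbb R$,*
$$\big\|(\tau_z\mathcal Rg-q\,\mathcal Rg)_+\big\|_{L^2([-1,1]^q\times\mathbb R)}\le(4\pi|z|)^{q/2}\,\|g\|_2.$$

*Proof.* Consider first the planar transform $Pf(\theta,t)=\int f(a,t-\theta a)\,da$. Its Fourier transform in $t$ is $\int\hat f(a,\xi)e^{-i\theta a\xi}\,da$. By Plancherel's identity, the squared $L^2(d\theta)$ norm of this expression is at most $2\pi|\xi|^{-1}\|\hat f(\cdot,\xi)\|_2^2$. Since $|1-e^{iy}|^2\le2|y|$,
$$\|Pf-\tau_{-z}Pf\|_2^2\le4\pi|z|\,\|f\|_2^2.\tag{2}$$

Let $P_j$ apply $P$ to the $j$th and last variables. These operators preserve order and commute with $\tau_z$, and $\mathcal R=P_q\cdots P_1$. Set
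$$g_0=g,\qquad g_j=P_jg_{j-1},\qquad e_j=(\tau_zg_j-jg_j)_+.$$
Then $\tau_zg_{j-1}\le(j-1)g_{j-1}+e_{j-1}$ and $\tau_{-z}e_{j-1}\le g_{j-1}$. Applying $P_j$ to both inequalities and adding gives
$$\tau_zg_j-jg_j\le P_je_{j-1}-\tau_{-z}P_je_{j-1}.$$
By (2), $\|e_j\|_2\le(4\pi|z|)^{1/2}\|e_{j-1}\|_2$. Finally, $\|e_0\|_2=\|g\|_2$. ∎

**Remark 2.** Estimate (2) is classical. Bounds of this kind drive the high-low method in incidence geometry [6, 11], which suggested our approach. The classical gain of $q/2$ derivatives by $\mathcal R$ does not by itself give Theorem 2, because a smooth nonnegative function may vanish like $t^2$. The proof uses positivity again in each coordinate.

### 3.3 Statistical properties

#### 3.3.1 Quantization complexity

**Theorem 3.** *For every $\eta>0$ and $m\ge1$, we have $\mathsf Q(m)\le Cm^{-\alpha_-+\eta}$.*

The proof, in Appendix B.1, splits the measure into $m$ localized pieces and samples once from each. This is the jittered sampling of discrepancy theory [2]; see [17] for the link between halfspace discrepancy and $\mathrm{SW}_1$.

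The exponent has a simple informal explanation. A hyperplane crossing $V$ pieces sees a mass error of about $\sqrt V/m$. This mass must travel far only if the hyperplane lies in a gap. By Theorem 2, a typical such hyperplane has $V\lesssim\sqrt m$. The transport cost is then about $m^{-3/4}$.

#### 3.3.2 From quantization to privacy

Sampled data points cannot be released. The next result converts any covering bound into a private mechanism with the same exponent.

**Proposition 1.** *Let $N\ge2$, $0<\alpha\le1/p$, $A\ge1$ and $b\ge\log N$. Suppose that, for each integer $1\le m\le N$, the set $\mathcal P$ has a partition into at most $e^{bm}$ cells of $\mathrm{SW}_p$-diameter at most $Am^{-\alpha}$. Then*
$$\mathsf R_0(n,\varepsilon)\le CA\log N\,\Big(\frac{b\log^2N}{N}\Big)^{\alpha}.$$

The proof is in Appendix B.2. It selects from nets as in [3], using the exponential mechanism [14] with a score of inverse sensitivity type [1]. The selections are repeated at all scales of total variation, and a cancellation lemma handles the nonlinearity of $\mathrm{SW}_p$.

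*Proof of Theorem 1, part 1.* We may assume $\eta<\alpha_-$. Put $\alpha=\alpha_--\eta/2$. Round the points given by Theorem 3 to a $1/N$-net of $\mathbb B$ with at most $(3N)^d$ elements. For $m\le N$, this covers $\mathcal P$ by $(3N)^{dm}$ balls of radius $Cm^{-\alpha}$. Apply Proposition 1 with $b=d\log(3N)$, and use $\mathsf R_\sigma\le\mathsf R_0$. ∎

**Corollary 1.** *Fix $p\ge1$ and $\alpha>0$. Each of the following statements holds in every dimension if and only if $\alpha\le\alpha_*$:*

- *(a) $\mathsf R_0(n,\varepsilon)=O((\varepsilon n)^{-\alpha})$;*
- *(b) $\mathsf Q(m)=O(m^{-\alpha})$;*
- *(c) $\mathcal P$ can be covered by at most $e^m$ balls of $\mathrm{SW}_p$-radius $O(m^{-\alpha})$.*

*Proof.* If $\alpha\le\alpha_*$, then $\alpha<\alpha_-$, so Theorems 1 and 3 give (a) and (b). Rounding to a $1/m$-net gives a cover by $(3m)^{dm}$ balls of radius $Cm^{-\alpha_-+\eta}$. This implies (c), since the strict inequality absorbs the logarithm.

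If $\alpha>\alpha_*$, we may decrease it so that $\alpha_*<\alpha\le1/p$. By rounding and Proposition 1, either (b) or (c) implies (a) up to logarithms. That contradicts part 2 of Theorem 1 once $d$ is so large that $\alpha_+<\alpha$. ∎

#### 3.3.3 Sample complexity

Without privacy or smoothing, the minimax risk on $\mathcal P$ has order $n^{-1/(2p)}$. The lower bound follows from two-atom laws whose weights differ by order $n^{-1/2}$. We can now say how much privacy is available at this rate.

**Corollary 2.** *For every $\sigma\ge0$,*
$$\mathsf M_\sigma(n,\varepsilon)\le2n^{-1/(2p)}+C(\varepsilon n)^{-\alpha_*}.$$
*For $0\le b<1$, the bound $\mathsf M_0(n,n^{-b})=O(n^{-1/(2p)})$ holds in every dimension if and only if $b\le\min\{1/3,\,1-1/p\}$.*

*Proof.* An empirical distribution function has pointwise variance at most $1/(4n)$. Hence $\mathbf E\,\mathrm{SW}_p^p(\hat\mu_X,\mu)\le2^{p-1}\mathbf E\,\mathrm{SW}_1(\hat\mu_X,\mu)\le2^{p-1}n^{-1/2}$. Corollary 1 and the triangle inequality give the first claim. The condition on $b$ is equivalent to $(1-b)\alpha_*\ge1/(2p)$. If it fails, then $(1-b)\alpha_+<1/(2p)$ for large $d$, and part 2 of Theorem 1 applies. ∎

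### 3.4 Noise-level dependencies

The lower bound uses about $\sqrt N$ clusters, each a lattice of about $\sqrt N$ points. Here "about" hides powers of $N$ that tend to zero as $d\to\infty$. For a substantial fraction of directions, one cluster projects away from all the others, and its projection has gaps of width $N^{-O(\log d/d)}$. Noise well below that width cannot fill the gaps.

**Corollary 3.** *Fix $\gamma>0$ and let $\sigma=(\varepsilon n)^{-\gamma}$. Then $\mathsf R_\sigma(n,\varepsilon)=O((\varepsilon n)^{-\alpha})$ in every dimension if and only if $\alpha\le\alpha_*$.*

*Proof.* Apply Theorem 1, noting that $\gamma_d\le\gamma$ for all large $d$. ∎

Recursive configurations in which each line avoids all points but its own appear in work on the minimal distance problem [6, 13]. We borrow that recursive viewpoint. Our construction needs more: each cluster must be isolated along a whole lattice of directions.

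## 4 Conclusion

We have determined the optimal dimension-free exponent for private release in sliced Wasserstein distance at every order. It also governs quantization and metric entropy, and it identifies the privacy levels at which estimation keeps its non-private rate.

Three limitations remain. For $p>3/2$ and $d>4p-3$, our bounds on the exponent in a fixed dimension differ by $O(\log d/d)$. We do not determine the error for $\sigma>N^{-\gamma_d}$. Finally, the results are information-theoretic: the private mechanism is not computationally efficient, and the constants depend strongly on $d$.

## References

1. H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
2. J. Beck and W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
3. A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.
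4. S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.
5. M. Boedihardjo, T. Strohmer and R. Vershynin. Private measures, random walks, and synthetic data. arXiv:2204.09167.
6. A. Cohen, C. Pohoata and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.
7. R. Ding, Y. He and Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196.
8. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
9. C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
10. J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
11. L. Guth, N. Solomon and H. Wang. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.*, 2019.
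12. Y. He, R. Vershynin and Y. Zhu. Algorithmically effective differentially private synthetic data. arXiv:2302.05552.
13. A. Logunov and D. Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint, 2025.
14. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
15. K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour and U. Şimşekli. Statistical and topological properties of sliced probability divergences. NeurIPS, 2020.
16. S. Nietert, Z. Goldfeld and K. Kato. Smooth $p$-Wasserstein distance: structure, empirical approximation, and statistical applications. arXiv:2101.04039.
17. J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
18. J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. SSVM, 2011.
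19. A. Rakotomamonjy, M. Z. Alaya, M. Berar and G. Gasso. Statistical and topological properties of Gaussian smoothed sliced probability divergences. arXiv:2110.10524.
20. A. Rakotomamonjy and L. Ralaivola. Differentially private sliced Wasserstein distance. arXiv:2107.01848.
21. D. Rodríguez-Vítores, C. Lalanne and J.-M. Loubes. Learning with differentially private (sliced) Wasserstein gradients. arXiv:2502.01701.
22. Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Additional definitions

A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbf P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbf P(\mathcal A(X')\in S)+\delta$$
for every event $S$ and all $X,X'$ differing in one record. It is *$\varepsilon$-differentially private* if this holds with $\delta=0$. We use three standard facts [8, 14].

- **Composition.** The parameters $\varepsilon$ add under adaptive composition.
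- **Group privacy.** For inputs differing in at most $k$ records, the inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.
- **Exponential mechanism.** Suppose that finitely many scores $s_i(X)$ each change by at most $1/n$ when one record changes. Choosing $i$ with probability proportional to $\exp(-\varepsilon ns_i(X)/2)$ is $\varepsilon$-differentially private.

## B Proofs

### B.1 Proof of Theorem 3

Consider the half-open dyadic subcubes of $[-2,2)^d$. Call $\nu=\sum_{i=1}^k\nu_i$ a *layer of side $h$* if each $\nu_i\in\mathcal P$ is carried by a dyadic cube of side $h$, and each such cube carries at most $2^d$ of them. Counting cubes gives $h\le8k^{-1/d}$. Define the slab masses
$$s_\ell(\theta,t)=\nu\{x:|\pi_\theta(x)-t|\le\ell\}.$$

**Lemma 1.** *For a layer, $\eta>0$ and $0<\ell\le dh$, there is a function $e\ge0$ such that*
$$s_{2dh}\le C(h/\ell)^{1+\eta}(s_\ell+e),\qquad\|e\|_2\le C\sqrt{\ell k}.$$

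*Proof.* Choose an integer $A\ge2$ with $A^\eta\ge3q$, and put $\Gamma=A^{1+\eta}$. For $0<\lambda\le2dh$, let $g$ be the density of $\nu$ convolved with the uniform law on $[-\lambda/(2d),\lambda/(2d)]^d$. Every cube of side $\lambda/d\le2h$ has $\nu$-mass at most $C$. Thus
$$\|g\|_2^2\le\|g\|_\infty\|g\|_1\le C\lambda^{-d}k.$$
The convolution moves each projection by at most $\lambda/2$. With $f=\mathcal Rg$, it follows that
$$\int_{-\lambda/2}^{\lambda/2}f(\theta,t+y)\,dy\le s_\lambda(\theta,t),\qquad s_{A\lambda}(\theta,t)\le\sum_{i=-A}^{A}\int_{-\lambda/2}^{\lambda/2}f(\theta,t+i\lambda+y)\,dy.$$
Apply Theorem 2 to each shift $i\lambda$. Since $(2A+1)q\le\Gamma$, we obtain $e_\lambda\ge0$ with
$$s_{A\lambda}\le\Gamma s_\lambda+e_\lambda,\qquad\|e_\lambda\|_2\le C\lambda^{1+q/2}\|g\|_2\le C\sqrt{\lambda k}.$$
Let $j$ be the least integer with $A^j\ell\ge2dh$. Iteration gives $s_{2dh}\le\Gamma^j(s_\ell+e)$, where $e=\sum_{i<j}\Gamma^{-i-1}e_{A^i\ell}$. We have $\Gamma^j\le C(h/\ell)^{1+\eta}$. Since $\Gamma>\sqrt A$, summing the norms gives $\|e\|_2\le C\sqrt{\ell k}$. ∎

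**Lemma 2.** *For a layer, draw $X_i\sim\nu_i$ independently and put $\hat\nu=\sum_i\delta_{X_i}$. Then, for every $\eta>0$,*
$$\mathbf E\,\mathrm{SW}_p^p(\nu,\hat\nu)\le Ck^{1-p\alpha_-+\eta}.$$

*Proof.* Work in slope coordinates. Let $F,\hat F$ be the distribution functions of $\pi_\theta\nu,\pi_\theta\hat\nu$, and put $D=\hat F-F$. This function vanishes for $|t|>d$. Each piece projects into an interval of length $dh$, and only pieces straddling $t$ contribute to the variance. Therefore
$$\mathbf ED(\theta,t)^2\le V(\theta,t):=s_{dh}(\theta,t).$$
Put $T=k^{q/(2d)}\ge1$. Since $\int V\,dt=2dhk\le CT^2$, the Cauchy–Schwarz inequality gives
$$\iint\mathbf E|D|\,dt\,d\theta\le CT.\tag{3}$$
This proves the lemma for $p=1$. Assume from now on that $p>1$.

Use the monotone coupling of the two projections (see [4]), with coordinates $x,y$. It minimizes the largest displacement, so $|x-y|\le dh$. It gives the events $\{x\le t-r,\ y>t\}$ and $\{y\le t,\ x>t+r\}$ the masses $(F(t-r)-\hat F(t))_+$ and $(\hat F(t)-F(t+r))_+$. Integrate these in $t$ and use
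$$|x-y|^p=p(p-1)\int_0^\infty r^{p-2}(|x-y|-r)_+\,dr.$$
The result is
$$\int\mathbf EW_p^p(\pi_\theta\nu,\pi_\theta\hat\nu)\,d\theta\le p(p-1)\int_0^{dh}r^{p-2}I(r)\,dr,\tag{4}$$
where
$$I(r)=\sum_\pm\iint_{|t|\le d}\mathbf E\big(|D(\theta,t)|-s_{r/4}(\theta,t\pm r/2)\big)_+\,dt\,d\theta.$$

Write $r=dh\rho$ with $0<\rho\le1$, and apply Lemma 1 with $\ell=r/4$. Evaluate $S=s_{r/4}$ and $e$ at $(\theta,t\pm r/2)$. Since $V(\theta,t)\le s_{2dh}(\theta,t\pm r/2)$,
$$V\le\Lambda(S+e),\qquad\Lambda=C\rho^{-1-\eta}.$$
If $e\ge S$, then $\mathbf E|D|\le\sqrt{2\Lambda e}$. If $e<S$, then $\mathbf E(|D|-S)_+\le V/(4S)\le\Lambda/2$. The region of integration is bounded and $\|e\|_2\le C\rho^{1/2}T$, so
$$I(r)\le C\big(\Lambda+\Lambda^{1/2}\rho^{1/4}T^{1/2}\big).$$
For $\rho\ge1/T$ this is at most $CT^\eta(T/\rho)^{1/2}$. For $\rho<1/T$ we use $I(r)\le CT$, from (3). Hence (4) is at most
$$Ch^{p-1}\Big(T^{2-p}+T^{1/2+\eta}\int_{1/T}^1\rho^{p-5/2}\,d\rho\Big)\le Ch^{p-1}T^{2\eta}\big(T^{2-p}+T^{1/2}\big).$$
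Substituting $h\le8k^{-1/d}$ bounds this by
$$Ck^\eta\Big(k^{1-\frac{p(d+1)}{2d}}+k^{\frac14-\frac{4p-3}{4d}}\Big)\le Ck^{1-p\alpha_-+\eta}.\qquad∎$$

To prove Theorem 3, start with the measure $m\mu$ and the largest dyadic side $h_0\le1/m$. In each cube of that side, remove submeasures of mass one until less than unit mass remains. Atoms may be split. Double the side and repeat with the remaining measure. At the top cube nothing remains, because $m$ is an integer.

At each side $h>h_0$, a cube starts with mass less than $2^d$. The pieces removed at that side therefore form a layer. Sample one point from each of the $m$ pieces. Those of side $h_0$ have total cost at most $m(\sqrt d/m)^p\le C$. There are $O(\log(2m))$ layers, each with $k\le m$, and $p\alpha_-\le1$. By (1) and Lemma 2, the resulting tuple $Y$ satisfies
$$\mathbf E\,\mathrm{SW}_p^p(\mu,\hat\mu_Y)\le C\log(2m)\,m^{-p\alpha_-+\eta}.$$
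Since $\eta$ is arbitrary, the theorem follows. ∎

### B.2 Proof of Proposition 1

**Lemma 3 (cancellation).** *Let $\nu,\nu',\lambda\in\mathcal P$ have pairwise $\mathrm{SW}_p$-distances at most $\Delta$. Suppose $\nu'-\nu=\xi^+-\xi^-$, with $\xi^\pm\ge0$ and $\xi^+\le s\lambda$. Then, for every integer $M\ge1$,*
$$\mathrm{SW}_p(\nu,\nu')\le2(s/M)^{1/p}\Delta+M^{1-1/p}\,\mathrm{SW}_p(\xi^+,\xi^-).$$

*Proof.* For $0\le i\le M$, put $\rho_i=(1-i/M)\nu+(i/M)\nu'+(s/M)\lambda$. Then
$$\rho_i-\xi^-/M=\rho_{i+1}-\xi^+/M\ge0.$$
By (1), consecutive measures are within $M^{-1/p}\mathrm{SW}_p(\xi^+,\xi^-)$ of each other. Also by (1), $\rho_0$ and $\rho_M$ are within $(s/M)^{1/p}\Delta$ of $(1+s/M)\nu$ and $(1+s/M)\nu'$, respectively. Apply the triangle inequality and homogeneity. ∎

Round the records to a fixed finite $1/N$-net of $\mathbb B$, and let $\mu$ be their empirical measure. This costs at most $1/N$ and leaves finitely many possible inputs. Put
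$$K=\lceil\log_2N\rceil,\qquad N'=\frac N{16bK^2},\qquad\omega=2A(N')^{-\alpha},\qquad t_k=2^{-k}.$$
If $N'<1$, the claim follows from the diameter bound $2$. Otherwise let $k_*$ be the first index with $t_{k_*}N'<1$, so that $1\le k_*\le K$.

For $k<k_*$, use the given partition with $m_k=\lfloor t_kN'\rfloor$. Since $\alpha\le1/p$, any two members $\phi,\phi'$ of one cell satisfy
$$\mathrm{SW}_p(t_k\phi,t_k\phi')\le t_k^{1/p}Am_k^{-\alpha}\le\omega.\tag{5}$$

**One pass.** A pass starts with a public nonempty convex set $\mathcal C\subset\mathcal P$ of diameter at most $\Delta$. Call a nonnegative measure *admissible* if some member of $\mathcal C$ dominates it. Fix $\nu_0\in\mathcal C$. The pass successively selects pairs of cells $(U_k,V_k)$ from the $k$th partition. They define
$$S_k=\mathcal C\cap\Big\{\nu_0+\sum_{j<k}t_j(\phi_j-\chi_j):\ \phi_j\in U_j,\ \chi_j\in V_j,\ \ t_j\phi_j\text{ and }t_j\chi_j\text{ admissible}\Big\}.$$
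The score of a candidate $(U_k,V_k)$ is $\inf_{\nu\in S_{k+1}}\mathrm{TV}(\mu,\nu)$, or $1$ if that set is empty. It changes by at most $1/n$ with one record. We select a candidate by the exponential mechanism with parameter $\varepsilon/K^2$.

**The sets approach the data.** Suppose that $\mu\in\mathcal C$ and that some $\nu\in S_k$ has $\mathrm{TV}(\mu,\nu)\le t_k$. The latter is automatic for $k=0$. Adding the same suitable fraction of $\mu\wedge\nu$ to $(\mu-\nu)_+$ and $(\nu-\mu)_+$ gives
$$\mu-\nu=t_k(\phi-\chi),\qquad\phi,\chi\in\mathcal P,\quad t_k\phi\le\mu,\quad t_k\chi\le\nu.$$
The cells of $\phi$ and $\chi$ therefore form a candidate of score zero. The probability of selecting a score of at least $t_{k+1}$ is at most
$$\exp\Big(2bm_k-\frac{Nt_k}{4K^2}\Big)\le e^{-2bm_k}\le N^{-2}.$$
By induction, except with probability $KN^{-2}$, some member of $S_{k_*}$ is within $2t_{k_*}^{1/p}\le\omega$ of $\mu$ in $\mathrm{SW}_p$.

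**The final set is small.** Two members $\nu,\nu'$ of $S_{k_*}$ satisfy $\nu'-\nu=\xi^+-\xi^-$, where
$$\xi^+=\sum_{k<k_*}t_k(\phi_k'+\chi_k),\qquad\xi^-=\sum_{k<k_*}t_k(\phi_k+\chi_k').$$
Admissibility and convexity give $\xi^+\le2K\lambda$ for some $\lambda\in\mathcal C$. By (1) and (5), $\mathrm{SW}_p(\xi^+,\xi^-)\le(2K)^{1/p}\omega$. Lemma 3 with $s=2K$ and $M=2K\lceil16^p\rceil$ shows that $S_{k_*}$ has diameter at most $\Delta/8+M\omega$.

Choose a member of $S_{k_*}$, or $\nu_0$ if the set is empty. Intersect $\mathcal C$ with the closed ball of radius $\Delta/8+(M+1)\omega$ around it. The new set is public, nonempty and convex, and has diameter at most $\Delta/4+2(M+1)\omega$. If $\mu\in\mathcal C$, it contains $\mu$ except with probability $KN^{-2}$.

**Iteration.** Run $K$ passes, starting from $\mathcal C=\mathcal P$ and $\Delta=2$, and output a member of the last set. There are at most $K^2$ selections, so the mechanism is $\varepsilon$-private. Including rounding and failures, its expected error is at most
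$$N^{-1}+2\cdot4^{-K}+3(M+1)\omega+2K^2N^{-2}\le CK\omega.\qquad∎$$

### B.3 Proof of Theorem 1, part 2

We compare the input with a second input drawn from its posterior law, as in [7]. We then test their difference with Fourier characters, as in the reconstruction attack of [9].

Put $\ell=\lfloor1/\varepsilon\rfloor$ and $w=\ell/n$, so that $1/(2N)\le w\le1/N$. Given $m\le N$ pairs of points $x_i^\pm\in\mathbb B$, define
$$\mu_z=w\sum_{i=1}^m\delta_{x_i^{z_i}}+(1-mw)\delta_{x_1^+},\qquad z\in\{\pm1\}^m.$$
Each $\mu_z$ is the empirical measure of $n$ records. Fix an $(\varepsilon,\delta)$-private mechanism with $\delta\le\varepsilon/30$. Let $R$ be its worst-case expected error, either for release or for estimation.

**Lemma 4.** *There is a coupling of two uniform sign vectors $z,z'$ such that $\mathbf P(z_i\ne z_i')\ge e^{-2}/8$ for every $i$, and*
$$\mathbf E\,G_\sigma \mathrm{SW}_p(\mu_z,\mu_{z'})\le2R.$$

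*Proof.* Draw $z$ uniformly. Run the mechanism on the records of $\mu_z$ for release, or on an independent sample from $\mu_z$ for estimation. Given the output, draw $z'$ independently from the conditional law of $z$. Both vectors have the same joint law with the output, so the triangle inequality gives the displayed bound.

Flipping $z_i$ changes $\ell$ records in the first case. In the second case, the natural coupling changes a binomial number of records with mean $\ell$. In both cases at most $2\ell$ records change with probability at least $1/2$. For such inputs, group privacy holds with parameters $(2,1/2)$, so the output laws are within $1-e^{-2}/2$ in total variation.

Thus, given the other signs, the output laws for $z_i=\pm1$ are within $1-e^{-2}/4$. Any guess of $z_i$ from the output, including $z_i'$, errs with probability at least $e^{-2}/8$. ∎

For this coupling, any complex numbers $c_i$, and any nonzero function $f\in L^2\cap L^4$,
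$$\mathbf E\Big|\sum_i(z_i-z_i')c_i\Big|^4\le48\Big(\sum_i|c_i|^2\Big)^2,\qquad\int|f|\ge\frac{(\int|f|^2)^{3/2}}{(\int|f|^4)^{1/2}}.\tag{6}$$
The first inequality uses only that each marginal is uniform. The second is Hölder's inequality.

**Lemma 5.** *Let $\mu,\mu'\in\mathcal P$ be carried by a finite set, and let $\psi$ be a complex function on that set with $|\psi|\le1$. Suppose that $|\pi_\theta(x)-\pi_\theta(\tilde x)|\ge r$ whenever $\psi(x)\ne\psi(\tilde x)$. For $0\le s\le\sqrt d\,\sigma$,*
$$W_p^p(\pi_\theta\mu*\mathcal N_s,\pi_\theta\mu'*\mathcal N_s)\ge\Big(\frac r2\Big)^p\Big(\frac12\Big|\int\psi\,d(\mu-\mu')\Big|-4e^{-r^2/(32d\sigma^2)}\Big),$$
*where the exponential is zero if $\sigma=0$.*

*Proof.* By gluing, realize an optimal coupling as $(\pi_\theta(X)+Z,\pi_\theta(X')+Z')$, with $X\sim\mu$, $X'\sim\mu'$ and $Z,Z'\sim\mathcal N_s$. The event $\psi(X)\ne\psi(X')$ has probability at least $\frac12|\int\psi\,d(\mu-\mu')|$. On this event the displacement is at least $r/2$, unless $|Z|$ or $|Z'|$ exceeds $r/4$. Apply the Gaussian tail bound. ∎

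We now prove one lower bound for each term in $\alpha_+$.

#### The exponent $1/p$

Take $m=1$, $x_1^\pm=(0,\dots,0,\pm1)$ and $\psi(x_1^\pm)=\pm1$. Lemma 5 applies to every $\theta$ with $r=2$. Its exponential term is $o(1/N)$. Hence $G_\sigma \mathrm{SW}_p^p(\mu_z,\mu_{z'})\ge cw$ when $z\ne z'$, and $R\ge cN^{-1/p}$.

#### The exponent $(d+1)/(2d)$

We adapt the grid argument for $\mathrm{SW}_1$ (compare [7]) to allow smoothing. Let $L=\lfloor N^{1/d}\rfloor$, $h=1/(dL)$ and $x_a^\pm=h(a\pm e_1/8)$ for $a\in\{0,\dots,L-1\}^d$. Since $\gamma_d>1/d$, we have $\sigma\le h$ for large $N$. With $\Phi$ the standard normal distribution function,
$$G_\sigma \mathrm{SW}_p(\mu_z,\mu_{z'})\ge G_h\mathrm{SW}_1(\mu_z,\mu_{z'})=w\|D\|_{L^1(d\mathbf u\,dt)},$$
where
$$D=\sum_a(z_a-z_a')g_a,\qquad g_a(\mathbf u,t)=\frac12\Big[\Phi\Big(\frac{t-\mathbf u\cdot x_a^+}h\Big)-\Phi\Big(\frac{t-\mathbf u\cdot x_a^-}h\Big)\Big].$$
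We have $|g_a|\le Ce^{-(t/h-\mathbf u\cdot a)^2/4}$, and a slab of unit width contains at most $CL^q$ of the points $a$. So both the supremum and the integral of $\sum_ag_a^2$ are at most $CL^q$. By (6), $\mathbf E\|D\|_4^4\le CL^{2q}$.

Plancherel's identity and polar coordinates give
$$\|D\|_2^2=ch\int_{\mathbb R^d}\frac{e^{-|\xi|^2}\sin^2(\xi_1/8)}{|\xi|^{d+1}}\Big|\sum_a(z_a-z_a')e^{-i\xi\cdot a}\Big|^2d\xi.$$
Restrict the integral to $[2\pi,4\pi]^d$, where the weight is bounded below. Parseval's identity and Lemma 4 give $\mathbf E\|D\|_2^2\ge chL^d\ge cL^q$. By (6), $\mathbf E\|D\|_1\ge cL^{q/2}$. Therefore $R\ge cN^{-(d+1)/(2d)}$.

#### The exponent $3/(4p)+\gamma_d$

**Parameters.** Let $J=\lceil\log_2d\rceil$ and $c_0=1/(64d)$. For an even integer $B\ge2$ and $0\le j\le J$, put
$$L_j=B^{2^j},\qquad L=L_J,\qquad I_j=\{0,\dots,L_j-1\}^q,\qquad\kappa_j=c_0^{j+1}L_j^{-2}.$$
Then $\kappa_{j+1}L_{j+1}=c_0\kappa_j$ and $\sum_j\kappa_jL_j\le c_0$. Define spatial scales by
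$$u_0=\frac{c_0}{L_0},\qquad u_{j+1}=\frac{c_0\kappa_ju_j}{LL_{j+1}}.$$
Since $\prod_{j=1}^JL_j=L^2/B^2$, we have $u_J\ge cL^{-J-4}$.

There will be one pair of points for each element of $I_0\times\dots\times I_J$, so $m=(L^2/B)^q$. Choose the largest even $B$ with $m\le N$. Since $B^q\le L$,
$$L^{2q-1}\le m\le N\le Cm.\tag{7}$$

**Points.** A *cluster* is a word $\mathbf a=(a_0,\dots,a_{J-1})\in I_0\times\dots\times I_{J-1}$. There are $(L/B)^q$ clusters. For $0\le j\le J$, put $\vartheta_j=\sum_{i<j}\kappa_ia_i\in[0,c_0]^q$. For $a_J\in I_J$ and $\beta\in\{0,1\}$, define
$$y=\sum_{j=0}^Ju_j\big(a_j,\ \vartheta_j\cdot a_j+b_j\big)\in\mathbb R^q\times\mathbb R,\qquad b_j=\begin{cases}\kappa_j|a_j|^2/2,&j<J,\\ \beta L/2,&j=J.\end{cases}$$
Each level but the last is a lattice bent onto a paraboloid, and the next level is placed along its tangent planes.

Let $x^\pm_{\mathbf a,a_J}=(y',y_d/L)$, with sign $(-1)^\beta$. The numbers $u_jL_j$ decrease by at least a factor of two at each step, and $|\vartheta_j\cdot a_j+b_j|\le L_j$. Hence $|y|\le2c_0\sqrt d\le1$, so all the points lie in $\mathbb B$.

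**Directions.** Assign to the cluster $\mathbf a$ the slopes
$$\theta=k+\vartheta_J+\zeta,\qquad k\in I_J,\quad\zeta\in[0,c_0\kappa_{J-1}]^q.\tag{8}$$
They satisfy $\theta-k\in[0,c_0]^q$, so $\theta\in[0,L]^q$. For $j<J$, the relation $\kappa_{i+1}L_{i+1}=c_0\kappa_i$ gives
$$\theta-k-\vartheta_j=\kappa_j(a_j+\epsilon_j),\qquad\epsilon_j\in[0,2c_0]^q.\tag{9}$$
Thus $\theta$ determines $k,a_0,a_1,\dots$ in turn, and the boxes (8) for distinct $(\mathbf a,k)$ are disjoint. They have equal volumes. After the normalization $\theta\mapsto-\theta/L$, their total volume is
$$(L/B)^q(c_0\kappa_{J-1})^q=cB^{-q}.\tag{10}$$

**Separation.** For every point $x$ of the configuration and every $\theta\in[0,L]^q$,
$$L\,\pi_{-\theta/L}(x)=\sum_{j=0}^Ju_jT_j,\qquad T_j=(\vartheta_j-\theta)\cdot a_j+b_j,\qquad|T_j|\le dLL_j.$$
Fix $\theta$ as in (8). Compare a point of the cluster $\mathbf a$ with a point of another cluster $\tilde{\mathbf a}$. Let $j<J$ be the first index at which the words differ, and put $v=\tilde a_j-a_j\ne0$. The terms before $j$ agree, and $\tilde\vartheta_j=\vartheta_j$. By (9),
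$$\tilde T_j-T_j=-k\cdot v+\kappa_j\big(|v|^2/2-\epsilon_j\cdot v\big).$$
The first term is an integer. Since $v$ has integer coordinates, $|\epsilon_j\cdot v|\le2c_0|v|^2\le|v|^2/4$. Also $\kappa_j|v|^2\le c_0q\le1/2$. The second term therefore lies in $[\kappa_j/4,1/2]$, and $|\tilde T_j-T_j|\ge\kappa_j/4$.

The later terms change the sum by at most
$$2dL\sum_{i>j}u_iL_i\le4dLu_{j+1}L_{j+1}=\kappa_ju_j/16.$$
So the two sums differ by at least $\kappa_ju_j/8\ge u_J$.

Within the cluster $\mathbf a$, only the last term varies. It is
$$T_J=\beta L/2-k\cdot a_J-\zeta\cdot a_J,\qquad0\le\zeta\cdot a_J\le qc_0^{J+1}\le1/2.$$
Two points with different values of the integer $\beta L/2-k\cdot a_J$ thus have sums at least $u_J/2$ apart.

Define
$$\psi=\exp\Big(\frac{2\pi i}L\Big(\frac{\beta L}2-k\cdot a_J\Big)\Big)$$
on the cluster $\mathbf a$, and $\psi=0$ on all other clusters. We have shown that $\psi$ satisfies the hypothesis of Lemma 5 for the slope $-\theta/L$, with
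$$r=u_J/(2L)\ge cL^{-J-5}.$$
By (7), $\sigma\le N^{-\gamma_d}\le L^{-J-6}$. The exponential in that lemma is therefore at most $e^{-cL^2}$.

**Discrepancy.** We have $\int\psi\,d(\mu_z-\mu_{z'})=wZ(\mathbf a,k)$, where
$$Z(\mathbf a,k)=\sum_{a\in I_J}(z_{\mathbf a,a}-z'_{\mathbf a,a})\,e^{-2\pi ik\cdot a/L}.$$
By Parseval's identity, the average of $|Z|^2$ over $k$ equals $\sum_a|z_{\mathbf a,a}-z'_{\mathbf a,a}|^2$. This is at most $4L^q$, and by Lemma 4 its expectation is at least $cL^q$. Also $\mathbf E|Z|^4\le48L^{2q}$.

Let $Y$ be the average of $|Z|$ over $(\mathbf a,k)$. Then $Y\le2L^{q/2}$, while (6) gives $\mathbf EY\ge cL^{q/2}$. Hence $Y\ge cL^{q/2}$ with probability at least $c$.

Integrate Lemma 5 over the boxes (8), using (10). By (7), $w\ge cB^qL^{-2q}$. On the event just described, for large $N$,
$$G_\sigma \mathrm{SW}_p^p(\mu_z,\mu_{z'})\ge cB^{-q}r^p\big(wY-8e^{-cL^2}\big)\ge cL^{-3q/2-p(J+5)}.$$
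Lemma 4 and $L\le N^{1/(2q-1)}$ now give $R\ge cN^{-\alpha}$, with
$$\alpha=\frac{3q/(2p)+J+5}{2q-1}=\frac3{4p}+\frac{3/(4p)+J+5}{2d-3}\le\frac3{4p}+\gamma_d.$$
Together, the three lower bounds give $R\ge cN^{-\alpha_+}$. ∎
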